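\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A Gaussian Limit for Quantum Spectrum Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what $n$ copies of a mixed state $\rho\in\C^{d\times d}$ reveal about its spectrum when $\|\rho\|=o(1/\sqrt n)$. The copies are statistically equivalent to the sequence
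\[
\tr(\rho^k)+\sqrt{k/n^k}\;\xi_k,\qquad k=2,3,\dots,
\]
where the $\xi_k$ are independent standard Gaussians. Either kind of data can be simulated from the other with error $o(1)$, uniformly in $\rho$ and $d$, after changing $n$ by a factor $1+o(1)$. A recentered version also covers nearly uniform spectra when $n$ is of order $d^2$ or larger. We deduce the following.
\begin{itemize}
\item For every spectral property of states with $\|\rho\|=O(1/d)$, testing with $o(d^2)$ copies is equivalent to testing in the Gaussian model. The states to be rejected may be arbitrary.
\item The number of copies needed to distinguish two spectra in our class is given, up to a factor $1+o(1)$, by an explicit equation in their moments.
\item The maximally mixed states of ranks $r$ and $r+\Delta$ are distinguished with optimal success probability $\Phi\bigl(\frac\Delta2\sqrt{-\ln(1-t)-t}\bigr)+o(1)$, where $t=\frac{n}{r(r+\Delta)}<1$ and $\Phi$ is the normal distribution function.
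\item Two spectral shapes that first differ in the $k$th moment are distinguished with $\Theta(d^{2-2/k})$ copies, and we find the constant.
\end{itemize}
The main step is an expansion of the likelihood ratio of two Schur--Weyl distributions, neither of which need be uniform.
\end{abstract}

\section{Introduction}

Suppose that we hold $N$ copies of an unknown mixed state $\rho\in\C^{d\times d}$ and care only about its spectrum $\alpha_1\ge\dots\ge\alpha_d$. Nothing is lost by performing \emph{weak Schur sampling}, which returns a partition $\lambda\vdash N$ with probability
\[
\SW^N_\alpha(\lambda)=\dim(\lambda)\,s_\lambda(\alpha).
\]
O'Donnell and Wright~\cite{OW15} asked what can be decided from $\lambda$ when $N$ is much smaller than $d^2$. Their main tools were Kerov's central characters $p^\sharp_k(\lambda)$, which after normalization are unbiased estimates of the moments $\tr(\rho^k)$. Their work leaves a basic question: does $\lambda$ contain any information besides these noisy moments?

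We answer this question for states whose eigenvalues are too close together to be seen individually. For such states $\lambda$ is interchangeable with the following classical observation.

\begin{definition}\label{def:model}
Fix a real number $n>0$ and a \emph{center} $c\ge0$. For a spectrum $\alpha$, put
\[
x_i=\sqrt n\,(\alpha_i-c),\qquad \mu_k(\alpha)=\frac1{\sqrt k}\sum_{i=1}^d x_i^k .
\]
The \emph{Gaussian moment model} $\G^n_\alpha$ is the law of the sequence $Y_k=\mu_k(\alpha)+\xi_k$, $k\ge2$, where the $\xi_k$ are independent standard Gaussians.
\end{definition}

\begin{definition}\label{def:flat}
The spectrum $\alpha$ is \emph{$(\tau,\kappa)$-flat} at $(n,c)$ if
\[
\max_i|x_i|\le\tau,\qquad \sum_i\alpha_ix_i^2\le\kappa,\qquad c+n^{-1/2}\le\kappa .
\]
\end{definition}

We think of $\tau<1$ as fixed and of $\kappa$ as small. The main case is $c=0$. If $n\to\infty$ and $\|\rho\|=o(1/\sqrt n)$, then $\rho$ is flat with $\kappa\to0$, whatever its dimension. In particular, states with $\|\rho\|=O(1/d)$ are flat throughout the subquadratic range $1\ll n\ll d^2$. The choice $c=1/d$ accommodates nearly uniform spectra at larger $n$.

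\subsection{Gaussian limits in classical statistics}

Two families of distributions are \emph{asymptotically equivalent}, in the sense of Le Cam~\cite{LeC86}, if a sample from either can be converted into a sample from the other, with vanishing total variation error and without knowledge of the parameter. Every testing problem, and every estimation problem with bounded loss, then has the same asymptotic answer in both. The best-known examples identify regression~\cite{BL96} and density estimation~\cite{Nus96} with a signal observed in white noise. Our theorem is of this kind, with a slack of $1+o(1)$ in the sample size.

Our Gaussian statistics are sums over cycles. Cycle counts also govern the likelihood ratios of random graph models~\cite{Jan95}. Logarithmic variances like the one in Theorem~\ref{thm:rank} below arise when detecting a weak spike in a covariance matrix~\cite{OMH13}.

\subsection{Related work}

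The closest earlier work is~\cite{OW15}. Building on Childs, Harrow and Wocjan~\cite{CHW07}, it shows that testing for the maximally mixed state takes $\Theta(d/\eps^2)$ copies. For uniform spectra of ranks $r$ and $r+\Delta$, with $\Delta\le r$, it gives the upper bound $O(r^2/\Delta)$ and the lower bound $r^{2-o(1)}/\Delta$. Both lower bounds use the product formula for a Schur polynomial at a uniform spectrum.

Pelecanos, Tan, Tang and Wright~\cite{PTTW25} considered pairs of spectra whose first $k-1$ moments agree, and predicted from simulations that $\Theta(d^{2-2/k})$ copies are needed to distinguish them. Fanizza, O'Donnell and Wadhwa~\cite{FOW26} then proved a lower bound of $d^{2-o(1)}$ for spectrum estimation. Wang~\cite{Wan26} proved a general moment-matching lower bound, which gives $\Omega(d^2/\log^4d)$ at constant accuracy. After the first subquadratic algorithm~\cite{PSTW26}, Wang's bounds were matched for spectrum estimation~\cite{BST26} and for entropy estimation~\cite{CGW26}. These results determine orders of magnitude. To our knowledge, none identifies a limiting experiment.

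Kerov's central limit theorem says that the $p_k^\sharp$ are asymptotically Gaussian under the Plancherel distribution; see~\cite{Hor98,IO02}, and~\cite{Sni06,Mel10} for extensions. Such a theorem describes how particular tests perform. It does not exclude better tests that use other features of $\lambda$. Finally, quantum local asymptotic normality~\cite{KG09} and its recent application to spectral tests~\cite{KLY26} concern fixed $d$, distinct eigenvalues and $n\to\infty$. In that regime the whole state can be learned.

\subsection{Our results}

Our main result is the following equivalence.

\begin{theorem}\label{thm:main}
For all $\tau,\eps\in(0,1)$ there is a $\kappa>0$ with the following property. For every $d,n,c$ there are two randomized maps such that, for every $d$-dimensional spectrum $\alpha$ that is $(\tau,\kappa)$-flat at $(n,c)$:
\begin{enumerate}
\item[(a)] the first map sends $\SW_\alpha^{\lceil(1+\eps)n\rceil}$ to within total variation distance $\eps$ of $\G^n_\alpha$;
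\item[(b)] the second map sends $\G^n_\alpha$ to within total variation distance $\eps$ of $\SW_\alpha^{\lfloor(1-\eps)n\rfloor}$.
\end{enumerate}
\end{theorem}

The range $\tau<1$ is best possible. Take $c=0$ and a spectrum with $x_1=1$ and all other eigenvalues tiny. An arbitrarily small decrease of $x_1$ produces a Gaussian law singular to the original one, because $\sum 1/k$ diverges. Thus (a) fails at $\tau=1$.

For testing, only the states to be accepted need be flat. Given sets $\mathcal P,\mathcal Q$ of $d$-dimensional spectra, let $\err_{\mathrm Q}(N)$ be the least worst-case error probability for deciding between them from $N$ copies. Let $\err_{\G}(n)$ be the same quantity in the Gaussian moment model with $c=0$.

\begin{theorem}\label{thm:testing}
For every $\eps\in(0,1)$ there is a $\kappa'>0$ such that the following holds. Suppose that $n^{-1/2}\le\kappa'$ and that $\alpha_1\le\kappa'/\sqrt n$ for all $\alpha\in\mathcal P$. Then for every set $\mathcal Q$,
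\[
\err_{\mathrm Q}(\lceil(1+\eps)n\rceil)-\eps\;\le\;\err_{\G}(n)\;\le\;\err_{\mathrm Q}(\lfloor(1-\eps)n\rfloor)+\eps .
\]
\end{theorem}

Next we solve the problem of distinguishing two flat spectra. Write $\Psi(\sigma)=2\Phi(\sigma/2)-1$ for the total variation distance between standard Gaussians whose means are $\sigma$ apart.

\begin{theorem}\label{thm:pair}
For all $\tau,\eps\in(0,1)$ and $\sigma>0$ there is a $\kappa>0$ such that the following holds. Suppose that $n$ solves
\[
\sum_{k\ge2}\frac{n^k}{k}\Bigl(\sum_i(\alpha_i-c)^k-\sum_i(\beta_i-c)^k\Bigr)^2=\sigma^2,
\]
and that $\alpha,\beta$ are $(\tau,\kappa)$-flat at $(n,c)$. Then the least $N$ with $\dtv(\SW^N_\alpha,\SW^N_\beta)\ge\Psi(\sigma)$ lies between $(1-\eps)n$ and $(1+\eps)n$.
\end{theorem}

For the rank problem of~\cite{CHW07,OW15} we obtain the entire error curve. Let $\SW^N_r$ denote the distribution for the uniform spectrum of rank $r$.

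\begin{theorem}\label{thm:rank}
Put $t=N/(r(r+\Delta))$. As $r\to\infty$, uniformly over all positive integers $N$ and $\Delta$,
\[
\dtv(\SW^N_r,\SW^N_{r+\Delta})=\Psi\Bigl(\Delta\sqrt{-\ln(1-t)-t}\Bigr)+o(1),
\]
where the first term is read as $1$ when $t\ge1$.
\end{theorem}

For example, success probability $2/3$ takes $(0.78\ldots+o(1))\,r^2$ copies for $r$ versus $r+1$, and $(2.43\ldots+o(1))\,r$ copies for $r$ versus $2r$.

Our last result confirms the prediction of~\cite{PTTW25}. Fix $M>1$. A \emph{shape} is a probability measure $\nu$ on $[0,M]$ with mean $1$, and $m_k(\nu)$ denotes its $k$th moment. A spectrum \emph{represents} $\nu$ if $d\alpha_1\le M$ and the empirical distribution of the numbers $d\alpha_i$ is within Wasserstein-$1$ distance $M/d$ of $\nu$. Every shape has a representative: average its quantile function over $d$ equal intervals and divide by $d$.

\begin{theorem}\label{thm:shapes}
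Let $\alpha,\beta$ represent fixed shapes $\nu,\nu'$ whose moments first differ at order $k$. If $d\to\infty$ and $N\sim u\,d^{2-2/k}$ with $u>0$, then
\[
\dtv(\SW^N_\alpha,\SW^N_\beta)\to\Psi\bigl(u^{k/2}|m_k(\nu)-m_k(\nu')|/\sqrt k\bigr).
\]
Moreover, deciding between the representatives of two disjoint, nonempty, weakly closed sets of shapes takes $\Theta(d^{2-2/k})$ copies. Here $k$ is the least integer for which the two sets have disjoint images under $(m_1,\dots,m_k)$.
\end{theorem}

We do not obtain a limit theorem for all states. Theorem~\ref{thm:main} does not cover eigenvalues outside the window $|x_i|<1$, or spectra that spread a constant fraction of their mass across that window.

\subsection{Overview of our techniques}

Part (a) of Theorem~\ref{thm:main} follows from a version of Kerov's central limit theorem and a variance bound. Most of the work is in part (b). Given a bounded function $f$ of $\lambda$, we wish to expand $\E_\beta f$ about $\alpha$ as a Taylor series in the moments. There are two difficulties.

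The first is to bound the derivatives. We regard $\E f$ as a function of the matrix $\rho$, and differentiate once in each of the entries $(i_1,i_2),(i_2,i_3),\dots,(i_k,i_1)$. If the indices are distinct, this derivative of order $k$ is a \emph{first} derivative in the moments, approximately in the direction of the $k$th. Distinct cycles give orthogonal operators, so Bessel's inequality bounds the average of these derivatives. The same holds for families of disjoint cycles and higher derivatives.

The second is that the line segment between two moment sequences need not consist of moment sequences of spectra. We round it to a path of nonnegative vectors, which stays within bounded distance of the segment but may have polynomial length. Taking the Taylor expansion to logarithmic order compensates for this length. Along the path, derivatives are replaced by their interpolants at randomly chosen eigenvalues, so that every term, including every error term, comes from disjoint cycles.

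\section{Preliminaries}

\subsection{Conventions}

Throughout, put
\[
a=c+n^{-1/2},\qquad J=\lceil\ln(1/a)\rceil,\qquad K=J^3 .
\]
In Sections 2--5, ``flat'' means $(\tau,\kappa)$-flat at $(n,c)$, and $\kappa$ is sufficiently small. The symbol $o(1)$ refers to $\kappa\to0$, uniformly over $d,n,c$ and flat spectra. Constants $C$ may depend on the parameters declared fixed, which always include $\tau$ and the parameter $\gamma$ introduced below. Note that $aK^p=o(1)$ for every fixed $p$. For a tuple $U$ of indices, $\alpha^U$ denotes the product of the corresponding $\alpha_i$.

\begin{fact}\label{fact:length}
Let $\alpha,\beta$ be flat and sorted, with rescaled eigenvalues $x,x'$. Then $\alpha_i,\beta_i\le a$, and
\[
\sum_i|x_i-x_i'|\le 6/a,\qquad n\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2\le(6/a)^2 .
\]
\end{fact}
\begin{proof}
The first claim is immediate. If $c<2/\sqrt n$ then $\sqrt n<3/a$, and the two sums are at most $2\sqrt n$ and $2n$. Otherwise $\alpha_i,\beta_i\ge c/2$, so $d\le2/c$, and also $a\le 3c/2$. The sums are then at most $2d$ and $2d/c$.
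\end{proof}

\subsection{Weak Schur sampling and Poissonization}

Let $\Pi_\lambda$ be the projector onto the $\lambda$-isotypic subspace of $(\C^d)^{\otimes N}$. Schur--Weyl duality gives $\tr(\Pi_\lambda H^{\otimes N})=\dim(\lambda)s_\lambda(H)$ for every matrix $H$. It also shows that the unitary average of $\rho^{\otimes N}$ is $\sum_\lambda\SW^N_\alpha(\lambda)\Pi_\lambda/\tr\Pi_\lambda$, which is why $\lambda$ suffices. The central character $p^\sharp_k(\lambda)$ is the eigenvalue on this subspace of the sum, over all ordered $k$-tuples of distinct copies, of their cyclic shift. See~\cite[Section 2]{OW15} for background.

By Pieri's rule, moving from $\lambda$ to $\lambda-\square$ with probability $\dim(\lambda-\square)/\dim(\lambda)$ turns $\SW^N_\alpha$ into $\SW_\alpha^{N-1}$. We may therefore use a Poisson number of copies. Fix $\gamma>0$, and put $m=\gamma n$ and $\theta=m\diag(\alpha)$. Define
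\[
P_\alpha(\lambda)=e^{-\tr\theta}\,\frac{\dim(\lambda)\,s_\lambda(\theta)}{|\lambda|!}.
\]
This is a probability distribution for \emph{every} nonnegative vector $\alpha$, normalized or not. Since $n\ge\kappa^{-2}$, a Poisson variable of mean $m$ is $(1+o(1))m$ with probability $1-o(1)$. Hence it suffices to prove Theorem~\ref{thm:main} for $P_\alpha$, with arbitrarily small fixed error, taking $\gamma=1+\eps/2$ in (a) and $\gamma=1-\eps/2$ in (b).

\subsection{Divided differences}

For a polynomial $u$ and a tuple $U=(i_1,\dots,i_k)$, let $u[U]$ be the divided difference of $u$ at $x_{i_1},\dots,x_{i_k}$. Coinciding nodes are treated by continuity. For $u=z^{l-1}$ it equals the complete homogeneous polynomial $h_{l-k}(x_U)$. Put $Q_U(z)=\prod_{b<k}(z-x_{i_b})$, and let $u^S$ be the interpolant of $u$ at the nodes indexed by a tuple $S$. We use Newton's formula and two standard consequences:
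\begin{align}
u^S(z)&=\sum_{U\text{ a nonempty prefix of }S}u[U]\,Q_U(z),\label{eq:newton}\\
u(x_i)-u^S(x_i)&=u[S,i]\prod_{e\in S}(x_i-x_e),\label{eq:remainder}\\
u^{(V,i')}(z)-u^{(i,V)}(z)&=(x_{i'}-x_i)\,u[i,V,i']\prod_{e\in V}(z-x_e).\label{eq:slide}
\end{align}
For a polynomial $A$ in $j$ variables, $A[U_1;\dots;U_j]$ denotes the result of taking the divided difference at $U_b$ in the $b$th variable, for each $b$.

\subsection{Cycle operators}

For operators on $\bigoplus_N(\C^d)^{\otimes N}$, let $\E$ denote expectation in the state $e^{-\tr\theta}\bigoplus_N\theta^{\otimes N}/N!$, and put $\|X\|_2^2=\E[X^\dagger X]$. We identify a function $f(\lambda)$ with $\sum_\lambda f(\lambda)\Pi_\lambda$, so that $\E f$ is its mean under $P_\alpha$.

For a $d\times d$ matrix $H$, define $e_H=e^{-\tr(\theta H)}\bigoplus_N(1+H)^{\otimes N}$. Summing the exponential series gives
\begin{equation}\label{eq:gen}
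\E[e_{H_1}\cdots e_{H_r}]=\exp\Bigl(\sum_{S\subseteq[r],\,|S|\ge2}\tr\Bigl(\theta\prod_{b\in S}H_b\Bigr)\Bigr),
\end{equation}
with each product taken in increasing order. Let $I(H_1,\dots,H_\ell)$ be the coefficient of $t_1\cdots t_\ell$ in $e_{t_1H_1+\dots+t_\ell H_\ell}$. By~\eqref{eq:gen}, these operators are orthogonal for different $\ell$, and
\begin{equation}\label{eq:orth}
\E\bigl[I(H_1,\dots,H_\ell)^\dagger I(H'_1,\dots,H'_\ell)\bigr]=\sum_{\pi\in\mathfrak S_\ell}\prod_b\tr(\theta H_b^\dagger H'_{\pi(b)}).
\end{equation}
This is the Poisson form of the quantum Hoeffding decomposition~\cite{GB10}.

The \emph{edges} of a tuple $U=(i_1,\dots,i_k)$ are the matrix units $E_{i_1i_2},E_{i_2i_3},\dots,E_{i_ki_1}$. We write $I(U_1,\dots,U_j)$ for $I$ applied to all the edges of $U_1,\dots,U_j$. For $\bk=(k_1,\dots,k_j)$ and a real weight function $w$, define the \emph{cycle operator}
\[
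W_\bk(w)=\prod_b(k_bm^{k_b})^{-1/2}\sum_{U_1\in[d]^{k_1},\dots,U_j\in[d]^{k_j}}w(U_1,\dots,U_j)\,I(U_1,\dots,U_j).
\]
Norms $\|w\|_p$ of weights refer to indices drawn independently from $\alpha$. Our estimate of $\mu_l(\alpha)$ is
\[
\wh\mu_l(\lambda)=\frac{n^{l/2}}{\sqrt l}\sum_{k=0}^l\binom lk(-c)^{l-k}\,\frac{p^\sharp_k(\lambda)}{m^k},\qquad p_0^\sharp:=d .
\]
The next two lemmas are Poisson versions of calculations in~\cite{BST26,CGW26}.

\begin{lemma}\label{lem:expand}
$\displaystyle\wh\mu_l-\mu_l(\alpha)=\sum_{k=1}^l\gamma^{-k/2}\sqrt{l/k}\;W_k(h_{l-k})$, where $h_{l-k}$ is the weight $U\mapsto h_{l-k}(x_U)$.
\end{lemma}
\begin{proof}
Let $g=(g_{ij})$ be a matrix of commuting variables. Let $\mathcal I$ be the linear map sending a monomial in the $g_{ij}$ to $I$ of the corresponding matrix units. Take multilinear coefficients in $\bigoplus_N(1+H)^{\otimes N}=e^{\tr(\theta H)}e_H$ along the edges of $U$, and sum over $U\in[d]^k$. This gives $p_k^\sharp=\mathcal I(\tr(\theta+g)^k)$. Hence $\sqrt l\,\wh\mu_l=\mathcal I\bigl(\tr(\diag(x)+\tfrac{\sqrt n}{m}g)^l\bigr)$. Now use
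\[
\tr(\diag(x)+H)^l=\sum_ix_i^l+\sum_{k=1}^l\frac lk\sum_{U\in[d]^k}h_{l-k}(x_U)\,H_{i_1i_2}\cdots H_{i_ki_1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:norm}
If $\alpha$ is a spectrum with $\alpha_1\le a$, if $k\le K$, and if $w$ is symmetric, then $\|W_k(w)\|_2\le2\|w\|_4$.
\end{lemma}
\begin{proof}
Let $r_i$ be the multiplicity of $i$ in $U$. At most $k\prod_ir_i!$ orderings of the edges of $U$ form a closed walk: choose the first edge, and a bijection between incoming and outgoing edges at each index. The resulting walk is a rearrangement of $U$. So~\eqref{eq:orth} gives
\[
\|W_k(w)\|_2^2\le\sum_U\alpha^Uw(U)^2\prod_ir_i! .
\]
Drawing one more index multiplies $\prod_i(r_i!)^2$ by a factor with conditional mean $\sum_i\alpha_i(r_i+1)^2\le1+ak^2$. Thus $\prod_i(r_i!)^2$ has mean at most $e^{aK^3}=1+o(1)$, and Cauchy--Schwarz completes the proof.
\end{proof}

\section{A central limit theorem for flat spectra}

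In this section we prove the form of Kerov's theorem that we need. The proof is a genus argument in the spirit of~\cite{Hor98,Sni06}. Let $\He_p$ be the monic Hermite polynomials for the standard Gaussian. Put $\He_\bk(\xi)=\prod_k\He_{p_k}(\xi_k)$, where $p_k$ is the multiplicity of $k$ in $\bk$.

\begin{lemma}\label{lem:wick}
Fix $\bk^1,\dots,\bk^r$, and let $\alpha$ be flat. Suppose that $|w_b|\le C$ and $\|w_b-\omega_b\|_2=o(1)$ for constants $\omega_b$. Then
\[
\E\bigl[W_{\bk^1}(w_1)\cdots W_{\bk^r}(w_r)\bigr]=\E_\xi\prod_b\omega_b\He_{\bk^b}(\xi)+o(1).
\]
\end{lemma}
\begin{proof}
Let $\ell$ be the total number of edges. By~\eqref{eq:gen}, the left side is a sum over partitions of the $\ell$ edge positions into blocks. Each block has at least two members, and at most one from each factor. There are boundedly many partitions.

Fix one with $B\le\ell/2$ blocks, and regard the blocks as $B$ tensor positions. After summing over its indices, each factor becomes a product of disjoint cyclic shifts of these positions, multiplied by a diagonal matrix whose entries are values of its weight. Let $\pi\in\mathfrak S_B$ be the product of all the shifts. Only labelings constant on the cycles of $\pi$ contribute to the trace against $\diag(\alpha)^{\otimes B}$. So the partition contributes at most
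\[
C\,m^{B-\ell/2}\,a^{B-\#\mathrm{cycles}(\pi)}
\]
in absolute value. This is $o(1)$ unless every block is a pair and $\pi$ is the identity.

In that case, consider an orbit of the group generated by the shifts. Suppose it has $B'$ points and carries $q$ shifts, whose lengths then sum to $2B'$. The Riemann--Hurwitz inequality~\cite{Ree71} states that permutations $\pi_1,\dots,\pi_q$ that act transitively on $B'$ points and have trivial product satisfy $\sum_b(B'-\#\mathrm{cycles}(\pi_b))\ge2B'-2$. Here the left side is $2B'-q$. Thus $q=2$, and the two shifts are mutually inverse.

The surviving partitions therefore match cycles of equal length from different factors. A matched pair of $k$-cycles can be aligned in $k$ ways, which cancels its normalization. What remains is the mean of $\prod_bw_b$ under independent labels from $\alpha$ on the $B$ positions. Each factor reads distinct positions, so this mean is $\prod_b\omega_b+o(1)$. By Wick's formula, the number of matchings is $\E_\xi\prod_b\He_{\bk^b}(\xi)$.
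\end{proof}

Define $T_k=\gamma^{k/2}(\wh\mu_k-\mu_k(\alpha))$. Define $Z_\bk=W_\bk(w)$, where $w$ is the indicator that all indices are distinct. Reversing the cycles shows that $Z_\bk$ is Hermitian.

\begin{corollary}\label{cor:clt}
Fix $k_0$ and $\bk$, and let $\lambda\sim P_\alpha$ with $\alpha$ flat.
\begin{enumerate}
\item[(i)] Every fixed moment of $T=(T_2,\dots,T_{k_0})$ is bounded. There is a coupling of $\lambda$ with a standard Gaussian vector $\xi$ such that $\E|T-\xi|^2=o(1)$.
\item[(ii)] If the entries of $\bk$ lie in $\{2,\dots,k_0\}$, then $\|Z_\bk-\He_\bk(T)\|_2=o(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:expand}, $T_k$ is $W_k(1)$ plus cycle operators whose weights are bounded and are $o(1)$ in $L^2$. The weight of $Z_\bk$ is $1+o(1)$ in $L^2$, because $\alpha_1\le a$. So Lemma~\ref{lem:wick} evaluates every mixed moment of these operators, up to $o(1)$, by replacing $T_k$ with $\xi_k$ and $Z_\bk$ with $\He_\bk(\xi)$. Convergence of all moments to those of a Gaussian implies convergence in Wasserstein-$2$ distance, which gives (i). Expanding the square gives (ii).
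\end{proof}

\section{The upper bound: from copies to Gaussians}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(a). Fix $\gamma>1$ and an integer $k_0$, and choose any flat spectrum $\alpha^0$.

\medskip\noindent\textbf{Moment Sampler.} Given $\lambda\sim P_\alpha$, draw independent standard Gaussians $\xi'_l$ and output
\[
Y_l=\begin{cases}
\wh\mu_l(\lambda)+\sqrt{1-\gamma^{-l}}\,\xi'_l,&2\le l\le k_0,\\
\wh\mu_l(\lambda)+\xi'_l,&k_0<l\le K,\\
\mu_l(\alpha^0)+\xi'_l,&l>K.
\end{cases}
\]

\begin{theorem}\label{thm:upper}
For every $\delta>0$ there is a $k_0$ such that, for flat $\alpha$, the output of the Moment Sampler is within total variation distance $\delta+o(1)$ of $\G^n_\alpha$.
\end{theorem}
\begin{proof}
For $l>K$, Fact~\ref{fact:length} gives $|\mu_l(\alpha)-\mu_l(\alpha^0)|\le\sqrt l\,\tau^{l-1}\cdot6/a$. These errors sum to $o(1)$.

For the middle range, fix $y\in(1,1/\tau)$. Flatness gives $\|x_i^p\|_4\le\kappa^{1/4}\tau^{p-1}$ for $p\ge1$. Applying the triangle inequality to the monomials of $h_p$ in $k$ independent variables, we get
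\[
\sum_{p\ge1}y^p\|h_p\|_4\le\Bigl(1+\frac{\kappa^{1/4}y}{1-\tau y}\Bigr)^k-1 .
\]
Since $\sqrt{l/k}\le Cy^{l-k}$, Lemmas~\ref{lem:expand} and~\ref{lem:norm} imply
\[
\sum_{k_0<l\le K}\|\wh\mu_l-\mu_l(\alpha)\|_2\le2\sum_{l>k_0}\gamma^{-l/2}+C\sum_{k\ge1}\gamma^{-k/2}\bigl((1+C\kappa^{1/4})^k-1\bigr).
\]
The last sum is $o(1)$ by dominated convergence.

For $l\le k_0$, use the coupling of Corollary~\ref{cor:clt}(i). Consider an ideal sampler that replaces $\wh\mu_l$ by $\mu_l(\alpha)+\gamma^{-l/2}\xi_l$ for $l\le k_0$, and uses $\mu_l(\alpha)$ in the other two ranges. Its output has law exactly $\G^n_\alpha$. Conditionally on $(\lambda,\xi)$, the two outputs are Gaussian with the same diagonal covariance, whose entries are at least $1-\gamma^{-2}$. Their total variation distance is thus at most $(1-\gamma^{-2})^{-1/2}$ times the distance between their means. By the estimates above, its expectation is at most $C\gamma^{-k_0/2}+o(1)$, with $C$ depending only on $\gamma$.
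\end{proof}

\section{The lower bound: from Gaussians to copies}

\subsection{Overview}

Fix $\gamma\in(0,1)$, a number $s\in(\sqrt\gamma,1)$, and a number $\zeta$ with $\max(\tau,\sqrt\gamma/s)<\zeta<1$. Our main task is to expand the likelihood ratio of two spectra with nearby moments.

\begin{theorem}\label{thm:local}
Fix $R,\delta>0$. For all sufficiently large fixed $k_0$ and $j_0$, the following holds. Let $\alpha,\beta$ be flat, with
\begin{equation}\label{eq:near}
|\mu_k(\beta)-\mu_k(\alpha)|\le Rs^{-k}\qquad\text{for all }k\ge2 .
\end{equation}
Put $v_k=\gamma^{k/2}(\mu_k(\beta)-\mu_k(\alpha))$ and
\[
q_v(\xi)=\sum_{j=0}^{j_0}\frac1{j!}\sum_{\bk\in\{2,\dots,k_0\}^j}v_{k_1}\cdots v_{k_j}\,\He_\bk(\xi).
\]
Then $\sum_\lambda|P_\beta(\lambda)-q_v(T(\lambda))P_\alpha(\lambda)|\le\delta+o(1)$.
\end{theorem}

Note that~\eqref{eq:near} allows $\alpha$ and $\beta$ to be far apart in total variation distance. Before proving the theorem, we deduce Theorem~\ref{thm:main}(b). Put $\|u\|_*=\sum_{k\ge2}s^k|u_k|$. By compactness, there is a finite set $\mathcal N$ of flat spectra whose moment sequences form a $1$-net, in this norm, for those of all flat spectra. Define $\omega>0$ by $1+\omega^2=1/\gamma$.

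\medskip\noindent\textbf{Diagram Sampler.} Given $Y\sim\G^n_\beta$:
\begin{enumerate}
\item Draw a standard Gaussian sequence $\xi'$. Set $Y'=Y+\xi'/\omega$ and $Y''=Y-\omega\xi'$.
\item Choose $\alpha\in\mathcal N$ minimizing $\|\mu(\alpha)-Y'\|_*$.
\item For $2\le k\le k_0$, let $z_k$ be $\gamma^{k/2}(Y''_k-\mu_k(\alpha))$ plus fresh Gaussian noise of variance $1-\gamma^{k-1}$.
\item In the coupling of Corollary~\ref{cor:clt}(i) for $\alpha$, sample $\lambda$ conditionally on $\xi=z$, and output it.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have $\|\mu(\alpha)-\mu(\beta)\|_*\le1+2\|Y'-\mu(\beta)\|_*$, and the mean of the right side depends only on $\gamma$ and $s$. So~\eqref{eq:near} holds with probability at least $1-\delta$ for some $R=R(\gamma,s,\delta)$. Condition on a value of $Y'$ for which it holds.

The sequences $Y'$ and $Y''$ are independent, so $z$ is Gaussian with identity covariance and mean $v=(v_2,\dots,v_{k_0})$. Hence the output law is obtained by reweighting the coupled pair $(\lambda,\xi)$ by $\exp(\langle v,\xi\rangle-|v|^2/2)$.

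The polynomial $q_v$ is the Hermite series of this exponential, truncated at degree $j_0$. Since $|v|^2\le R^2\sum_k(\gamma/s^2)^k$, the two are within $\delta$ in $L^2$ when $j_0$ is large. Also $\E|q_v(\xi)-q_v(T)|=o(1)$ by Corollary~\ref{cor:clt}(i). By Theorem~\ref{thm:local}, the overall output law is within $3\delta+o(1)$ of $P_\beta$.
\end{proof}

In the rest of this section we prove Theorem~\ref{thm:local}. Let $f$ be a finitely supported real function of $\lambda$ with $|f|\le1$. It suffices to bound $\E_\beta f-\E_\alpha[f\,q_v(T)]$ uniformly in $f$.

\subsection{Derivatives along cycles}

For a $d\times d$ matrix $X$, put $H=m(c+X/\sqrt n)$ and
\[
F(X)=e^{-\tr H}\sum_\lambda f(\lambda)\frac{\dim(\lambda)\,s_\lambda(H)}{|\lambda|!}.
\]
Expanding the Schur polynomials in power sums expresses $F$ as an entire function of finitely many variables $q_l=\tr X^l$, $l\ge1$. We fix this expression. For a nonnegative vector $\eta$, put $y_i=\sqrt n(\eta_i-c)$ and
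\[
A_j(z_1,\dots,z_j)=\sum_{l_1,\dots,l_j\ge1}\frac{\partial^jF}{\partial q_{l_1}\cdots\partial q_{l_j}}\prod_bl_bz_b^{l_b-1},
\]
with the derivatives evaluated at $X=\diag(y)$. This is a symmetric polynomial depending on $\eta$. We have $A_0=\E_\eta f$, and the chain rule gives
\begin{equation}\label{eq:chain}
\frac{\partial}{\partial y_i}A_j(z)=A_{j+1}(z,y_i).
\end{equation}
Below, divided differences and cycle operators are taken at the point $\eta$.

\begin{lemma}\label{lem:bessel}
If $U=(U_1,\dots,U_j)$ has $\ell$ entries in total, all distinct, then
\begin{equation}\label{eq:cycle}
\E_\eta[f\,I(U_1,\dots,U_j)]=n^{\ell/2}\eta^UA_j[U_1;\dots;U_j].
\end{equation}
Summing over all such $U$ with prescribed lengths $k_1,\dots,k_j$, we have
\begin{equation}\label{eq:bessel}
\sum_U\eta^UA_j[U_1;\dots;U_j]^2\le j!\prod_bk_b\gamma^{k_b}.
\end{equation}
\end{lemma}
\begin{proof}
Let $D=\sum_et_eE_e$, summed over the edges of $U$. From the definitions,
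\[
\E_\eta[f\,e_D]=F\bigl(\diag(y)+\sqrt n\,D\diag(\eta)\bigr).
\]
The matrix on the right is block diagonal. The block belonging to $U_b$ has characteristic polynomial $\prod_{i\in U_b}(z-y_i)-u_b$, where $u_b$ is $n^{k_b/2}\eta^{U_b}$ times the product of the $t_e$ over the edges of $U_b$. Expanding the logarithm of this polynomial at $z=\infty$ shows that the block changes $q_l$ by $l\,h_{l-k_b}(y_{U_b})\,u_b+O(u_b^2)$. Taking the coefficient of $\prod_et_e$ proves~\eqref{eq:cycle}.

By~\eqref{eq:orth}, the operators $I(U_1,\dots,U_j)$ with different edge sets are orthogonal and have squared norms $m^\ell\eta^U$. Each edge set arises from at most $j!\prod_bk_b$ choices of $U$. Since $\|f\|_2\le1$, Bessel's inequality gives~\eqref{eq:bessel}.
\end{proof}

\subsection{A path between the two spectra}

Let $\alpha,\beta$ satisfy~\eqref{eq:near}, and let $x,x'$ be their sorted rescaled eigenvalues. For an intermediate point $\eta$, define a linear functional on polynomials by
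\[
\varphi_\eta(u)=\sum_i\int_{y_i}^{x_i'}u(z)\,dz .
\]
It records the change in the moments that is still to be made. In particular,
\begin{equation}\label{eq:phi}
\varphi_\alpha(1)=0,\qquad \varphi_\alpha(z^{k-1})=(\mu_k(\beta)-\mu_k(\alpha))/\sqrt k .
\end{equation}

\begin{lemma}\label{lem:path}
There is a path from $\alpha$ to $\beta$ with at most $21/a^2$ steps, each of unit duration, along which every coordinate is monotone. In each step only a set $G$ of coordinates moves, and $\sum_{i\in G}\max(\alpha_i,\beta_i)\le2a$. Along the path,
\[
\Bigl|\sum_i\eta_i-1\Bigr|\le3a,\qquad\sum_i\eta_iy_i^2\le10\kappa,\qquad\sum_{i:\eta_i>0}\frac{\dot y_i^2}{\eta_i}\le\Bigl(\frac{12}a\Bigr)^2,
\]
and $|\varphi_\eta(z^l)|\le R's^{-l}$ for all $l\ge0$, where $R'=R/s+3$.
\end{lemma}
\begin{proof}
Write $N_y(z)=\#\{i:y_i\le z\}$, and let $P=\lceil6/a\rceil$. For $u=0,\frac1P,\dots,1$, let $y^{(u)}$ be the sorted vector with counting function $\lfloor(1-u)N_x+uN_{x'}\rfloor$. Its $i$th smallest entry is at most $z$ exactly when $(1-u)N_x(z)+uN_{x'}(z)\ge i$. It follows that each coordinate of $y^{(u)}$ moves monotonically from $x_i$ to $x_i'$.

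Divide the indices greedily into at most $3/a$ groups $G$ satisfying the stated mass bound. Pass from $y^{(u)}$ to $y^{(u+1/P)}$ one group at a time, moving the numbers $\sqrt{\eta_i}$ linearly. This takes at most $21/a^2$ steps in all, and Fact~\ref{fact:length} gives the bound on $\sum\dot y_i^2/\eta_i$.

For a given $z$, the sets $\{i:y_i\le z\}$ of two sorted vectors are nested. So during the passage, $N_y(z)$ stays between its values at $y^{(u)}$ and $y^{(u+1/P)}$. Hence
\[
N_y=(1-u)N_x+uN_{x'}+r,\qquad |r|\le1+|N_x-N_{x'}|/P,
\]
with $r$ supported on $[-\tau,\tau]$. By Fact~\ref{fact:length}, $\int|r|\le3$.

For a smooth function $g$, the sum $\sum_ig(y_i)$ therefore differs from a convex combination of its values at $x$ and $x'$ by at most $3\max_{[-\tau,\tau]}|g'|$. The choices $g(z)=c+z/\sqrt n$ and $g(z)=(c+z/\sqrt n)z^2$ give the first two bounds. Finally,
\[
\varphi_\eta(z^l)=\int z^l(N_y-N_{x'})\,dz=(1-u)\varphi_\alpha(z^l)+\int z^lr\,dz,
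\]
and the last bound follows from~\eqref{eq:near} and~\eqref{eq:phi}.
\end{proof}

\subsection{Interpolating the derivatives}

Lemma~\ref{lem:bessel} controls $A_j$ only through its divided differences at distinct indices. We therefore replace $A_j$ by an interpolant.

Let $\eta$ lie on the path, and let $G$ be one of the groups or the empty set. Draw $\bS=(S_1,\dots,S_{J+1})$, where each $S_b$ is a $K$-tuple and all $(J+1)K$ entries are distinct and outside $G$, with probability proportional to $\eta^{\bS}$. For $j\le J+1$, let $A_j^{\bS}$ be obtained from $A_j$ by interpolating its $b$th variable at $S_b$, for each $b\le j$. Put
\[
\wt A_j^G=\E_{\bS}\,A_j^{\bS}.
\]
This polynomial is symmetric because the $S_b$ are exchangeable. Also $\wt A_0^G=\E_\eta f$.

\begin{lemma}\label{lem:jets}
The following hold along the path, for $j\le J+1$.
\begin{enumerate}
\item[(i)] Suppose that linear functionals $\varphi_1,\dots,\varphi_j$ satisfy $|\varphi_b(z^l)|\le R's^{-l}$ for all $l\ge0$. Expand $(\varphi_1\otimes\dots\otimes\varphi_j)(\wt A_j^G)$ by~\eqref{eq:newton}. The term with prefix lengths $k_1,\dots,k_j$ has absolute value at most
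\[
2\sqrt{j!}\,\prod_b2R'\sqrt{k_b}\,\zeta^{k_b-1}.
\]
The total is thus at most $2\sqrt{j!}\,(CR')^j$.
\item[(ii)] For $z\in[-\tau,\tau]^j$ we have $|\wt A_j^G(z)-\wt A_j^\emptyset(z)|\le\zeta^{K/2}$.
\item[(iii)] During a step in which $G$ moves, for $j\le J$ and $z\in[-\tau,\tau]^j$,
\[
\Bigl|\frac d{dt}\wt A_j^G(z)-\sum_i\dot y_i\,\wt A_{j+1}^G(z,y_i)\Bigr|\le\zeta^{K/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with three estimates. First, consider tuples of a given length $O(JK)$, with distinct entries avoiding a given set of mass $O(JKa)$. Their total $\eta$-weight is $1+O(J^2K^2a)=1+o(1)$. Thus normalizing constants, and sums over unused entries, contribute factors $1+o(1)$.

Second, for any coefficient function $g$, Cauchy--Schwarz and~\eqref{eq:bessel} give
\begin{equation}\label{eq:cs}
\sum_U\eta^U\bigl|g(U)A_j[U_1;\dots;U_j]\bigr|\le\Bigl(\sum_U\eta^Ug(U)^2\Bigr)^{1/2}\Bigl(j!\prod_bk_b\gamma^{k_b}\Bigr)^{1/2}.
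\end{equation}
In the first factor on the right we may drop the requirement that entries be distinct.

Third, Lemma~\ref{lem:path} and the choice of $\zeta$ give, for $|z|\le\tau$,
\begin{equation}\label{eq:zeta}
\sum_i\eta_i(z-y_i)^2\le\zeta^2,\qquad\gamma\sum_i\eta_i(s^{-1}+|y_i|)^2\le\zeta^2 .
\end{equation}

\emph{Proof of (i).} The coefficient of $A_j[U_1;\dots;U_j]$ is $\prod_b\varphi_b(Q_{U_b})$. We have $|\varphi_b(Q_{U_b})|\le R'\prod_i(s^{-1}+|y_i|)$, where $i$ runs over all but the last entry of $U_b$. Apply~\eqref{eq:cs} and the second inequality in~\eqref{eq:zeta}.

\emph{Proof of (ii).} Let $\bS,\bS'$ be independent draws with $G=\emptyset$, and suppose first that they are disjoint. Replace $S_b$ by $S'_b$ one variable at a time. Within a variable, slide a window of length $K$ along the concatenation $(S_b,S_b')$. This writes $A_j^{\bS'}(z)-A_j^{\bS}(z)$ as a sum of $jK$ differences.

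In each difference, use~\eqref{eq:slide} in the changing variable and~\eqref{eq:newton} in the others. All resulting divided differences are at disjoint tuples of distinct indices. The changing variable has a tuple of length $K+1$. Its coefficient consists of one factor bounded by $2$ and $K-1$ factors of the form $z_b-y_e$. By~\eqref{eq:cs} and~\eqref{eq:zeta},
\[
\E\bigl[|A_j^{\bS}(z)-A_j^{\bS'}(z)|\cdot1_{\{\bS,\bS'\text{ disjoint}\}}\bigr]\le\Lambda,\qquad\Lambda:=jK\,C^j\sqrt{j!\,(K+1)}\;\zeta^{K-1}.
\]

Given any $\bS,\bS'$, a third independent draw is disjoint from both with probability at least $1/2$. The triangle inequality therefore gives $\E|A_j^{\bS}(z)-A_j^{\bS'}(z)|\le4\Lambda$. The law for a group $G$ is the law for $\emptyset$ conditioned on an event of probability at least $1/2$. So the difference in (ii) is at most $8\Lambda$. This is at most $\zeta^{K/2}$, since $j\le J+1$ and $K=J^3$.

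\emph{Proof of (iii).} The interpolation nodes and their law are constant during the step. By~\eqref{eq:chain} and~\eqref{eq:remainder}, the quantity inside the absolute value is
\[
\sum_{i\in G}\dot y_i\;\E_{\bS}\sum_{U_1,\dots,U_j}\ \prod_{b\le j}Q_{U_b}(z_b)\prod_{e\in S_{j+1}}(y_i-y_e)\cdot A_{j+1}[U_1;\dots;U_j;(S_{j+1},i)],
\]
where $U_b$ runs over the prefixes of $S_b$. All indices are distinct, because $i\in G$. Note that $\dot y_i=0$ if $\eta_i=0$. Write $\dot y_i=\eta_i\cdot(\dot y_i/\eta_i)$ and apply~\eqref{eq:cs}, summing over $i$ last. By~\eqref{eq:zeta} and Lemma~\ref{lem:path}, the result is at most
\[
(12/a)\,C^{j+1}\sqrt{(j+1)!\,(K+1)}\;\zeta^K\le\zeta^{K/2}.\qedhere
\]
\end{proof}

\subsection{Taylor's formula along the path}

We now differentiate a Taylor polynomial with respect to its base point, a device familiar from Whitney's work~\cite{Whi34}.

\begin{lemma}\label{lem:taylor}
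With $\wt A_j^\emptyset$ evaluated at $\alpha$,
\[
\E_\beta f=\sum_{j=0}^J\frac1{j!}\,\varphi_\alpha^{\otimes j}(\wt A_j^\emptyset)+o(1).
\]
\end{lemma}
\begin{proof}
At a point $\eta$ of the path, put $\Theta^G=\sum_{j\le J}\varphi_\eta^{\otimes j}(\wt A_j^G)/j!$. At $\beta$ we have $\varphi_\beta=0$, so $\Theta^G=\E_\beta f$. We follow $\Theta^G$ along the path, taking $G$ to be the moving group, and bound its total change.

The functional $\varphi_\eta$ is integration against a signed measure on $[-\tau,\tau]$ of total variation at most $6/a$. So by Lemma~\ref{lem:jets}(ii), changing $G$ at a fixed point changes $\Theta^G$ by at most $2\Lambda'$, where
\[
\Lambda'=(J+1)(6/a)^J\zeta^{K/2}=\exp\bigl(O(J^2)-\Omega(J^3)\bigr).
\]

During a step, $\frac d{dt}\varphi_\eta(u)=-\sum_i\dot y_iu(y_i)$. By Lemma~\ref{lem:jets}(iii) and symmetry, the derivative of $\Theta^G$ telescopes:
\[
\Bigl|\frac{d\Theta^G}{dt}-\frac1{J!}\sum_i\dot y_i\;\varphi_\eta^{\otimes J}\bigl(\wt A^G_{J+1}(\,\cdot\,,y_i)\bigr)\Bigr|\le\Lambda'.
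\]
Both $\varphi_\eta$ and evaluation at $y_i$ satisfy the hypothesis of Lemma~\ref{lem:jets}(i). The integral of $\sum_i|\dot y_i|$ over the whole path is at most $6/a$. Hence the total change is at most
\[
O(\Lambda'/a^2)+\frac6a\cdot\frac{2\sqrt{(J+1)!}\,(CR')^{J+1}}{J!}.
\]
Since $1/a\le e^J$, both terms are $o(1)$.
\end{proof}

\subsection{Completing the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Apply~\eqref{eq:newton} in Lemma~\ref{lem:taylor}. This gives
\[
\E_\beta f=\sum_{j\le J}\frac1{j!}\sum_{\bk\in[K]^j}\E_{\bS}\Bigl[A_j[U_1;\dots;U_j]\prod_b\varphi_\alpha(Q_{U_b})\Bigr]+o(1),
\]
where $U_b$ is the prefix of $S_b$ of length $k_b$. The bounds of Lemma~\ref{lem:jets}(i), divided by $j!$, are summable over all $(j,\bk)$ and depend only on fixed parameters. So for large $j_0,k_0$, the terms with $j>j_0$ or $\max_bk_b>k_0$ contribute at most $\delta$.

Fix one of the remaining terms. The probability of a given $U=(U_1,\dots,U_j)$ with distinct entries is $(1+o(1))\alpha^U$. By flatness, $\prod_b\varphi_\alpha(Q_{U_b})$ is within $o(1)$ of $\prod_b\varphi_\alpha(z^{k_b-1})$ in $L^2$. By~\eqref{eq:cs} and then~\eqref{eq:cycle}, the expectation over $\bS$ is, up to $o(1)$,
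\[
\prod_b\varphi_\alpha(z^{k_b-1})\sum_U\alpha^UA_j[U_1;\dots;U_j]
=\prod_b\Bigl(\sqrt{k_b}\,\gamma^{k_b/2}\varphi_\alpha(z^{k_b-1})\Bigr)\cdot\E_\alpha[fZ_\bk].
\]
By~\eqref{eq:phi}, this vanishes if some $k_b=1$, and otherwise equals $v_{k_1}\cdots v_{k_j}\E_\alpha[fZ_\bk]$. Corollary~\ref{cor:clt}(ii) lets us replace $Z_\bk$ by $\He_\bk(T)$ at a cost of $o(1)$. Summing the boundedly many terms gives $|\E_\beta f-\E_\alpha[f\,q_v(T)]|\le\delta+o(1)$, uniformly in $f$.
\end{proof}

\section{Consequences for spectrum testing}

\subsection{Testing against arbitrary alternatives}

The idea is that in both models the non-flat states can be rejected by a preliminary test. We use the following known facts about $\lambda\sim\SW^N_\alpha$.
\begin{itemize}
\item $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of a word drawn from $\alpha^{\otimes N}$; see~\cite[Section 2]{OW15}.
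\item As $N\to\infty$, this length is at least $(2-o(1))\sqrt N$ with probability $1-o(1)$, uniformly in $\alpha$. Indeed, breaking ties at random gives a uniform permutation, to which~\cite{LS77,VK77} apply.
\item If $\alpha_1\le1/D$ for an integer $D$, then $\E\lambda_1\le N/D+2\sqrt N$. This combines two results of~\cite{OW16}: the bound holds for the uniform spectrum of rank $D$, and $\lambda_1$ is stochastically monotone under majorization of $\alpha$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
For the first inequality, take $\gamma=1+\eps/2$, and choose $\tau<1$ with $y:=\tau\sqrt\gamma>1$. Define $\delta_0>0$ by $y+1/y=2+2\delta_0$. Fix $k_0$ and $\kappa$ so that the Moment Sampler has error at most $\eps/2$ on $(\tau,\kappa)$-flat spectra. In this proof, $o(1)$ refers to $\kappa'\to0$.

Given $\lambda\sim P_\alpha$, reject if $\lambda_1>(2+\delta_0)\sqrt m$ or if $\wh\mu_3>\kappa\sqrt n/4$. Otherwise apply a near-optimal Gaussian test to the output of the Moment Sampler. We must show that, with probability $1-o(1)$, the preliminary test passes every member of $\mathcal P$ and rejects every non-flat spectrum.

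For $\alpha\in\mathcal P$, the facts above imply that $\lambda_1/\sqrt m\to2$ in probability. Now suppose that $x_1>\tau$, so that $\alpha_1>y/\sqrt m$. Take every occurrence of the letter $1$ in the first $1-y^{-2}$ fraction of the word, followed by a longest weakly increasing subsequence of the remainder. With probability $1-o(1)$, this has length at least
\[
\bigl(y(1-y^{-2})+2/y-o(1)\bigr)\sqrt m=(2+2\delta_0-o(1))\sqrt m .
\]

If instead $x_1\le\tau$, then $\wh\mu_3$ has bounded variance by Lemmas~\ref{lem:expand} and~\ref{lem:norm}. Its mean is $\sqrt{n/3}\sum_i\alpha_ix_i^2$. This is $o(\sqrt n)$ on $\mathcal P$, and exceeds $\kappa\sqrt n/2$ when $\sum_i\alpha_ix_i^2>\kappa$. This proves the first inequality.

For the second, put $n'=(1-\eps/2)n$ and choose $\tau<1$ with $\tau^2>1-\eps/2$. Rescaling the coordinates and adding noise converts $\G^n_\alpha$ into $\G^{n'}_\alpha$. Theorem~\ref{thm:main}(b), applied at $n'$ with error $\eps/2$, then simulates at least $\lfloor(1-\eps)n\rfloor$ copies of every spectrum that is $(\tau,\kappa)$-flat at $n'$, for a suitable $\kappa$.

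As a preliminary test, reject if $\sup_k|Y_k|/k=\infty$ or if $Y_3>\kappa\sqrt n/4$. If $\sqrt{n'}\alpha_1>\tau$, then $\sqrt n\,\alpha_1>1$, and the first event has probability one. On $\mathcal P$ it has probability zero. The second event handles the remaining non-flat spectra, as before.
\end{proof}

\subsection{Distinguishing two spectra}

Let $\sigma(n)$ be the Euclidean distance between the means of $\G^n_\alpha$ and $\G^n_\beta$, so that $\dtv(\G^n_\alpha,\G^n_\beta)=\Psi(\sigma(n))$. The left side of the equation in Theorem~\ref{thm:pair} is $\sigma(n)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Choose $\eps_1\in(0,\eps/3]$ with $\tau':=\tau\sqrt{1+\eps_1}<1$. Both spectra are $(\tau',2\kappa)$-flat at $n_\pm=(1\pm\eps_1)n$. Every term of $\sigma(n)^2$ has degree at least two in $n$, so
\[
\sigma(n_+)\ge(1+\eps_1)\sigma,\qquad\sigma(n_-)\le(1-\eps_1)\sigma .
\]
Apply Theorem~\ref{thm:main}(a) at $n_+$ and (b) at $n_-$. Take the error parameter smaller than $\eps/3$ and smaller than half of each gap $|\Psi((1\pm\eps_1)\sigma)-\Psi(\sigma)|$. The claim follows because the total variation distance is nondecreasing in $N$.
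\end{proof}

The same sandwich gives a form convenient for sequences.

\begin{fact}\label{fact:limit}
Consider a sequence of pairs that are $(\tau,\kappa)$-flat at $(N,c)$, with $\tau<1$ fixed and $\kappa\to0$. Suppose that $\sigma(uN)\to\sigma_u$ for all $u$ near $1$, and that $\sigma_u$ is continuous at $u=1$. Then $\dtv(\SW^N_\alpha,\SW^N_\beta)\to\Psi(\sigma_1)$.
\end{fact}

\subsection{Uniform spectra}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Both the distance and the claimed formula are nondecreasing in $N$ and lie in $[0,1]$. It therefore suffices to treat sequences along which $\Delta^2(-\ln(1-t)-t)$ tends to a limit $\sigma^2\in(0,\infty)$. Passing to a subsequence, either $\Delta\to\infty$ or $\Delta$ is constant. We take $d=r+\Delta$ and $n=N$.

If $\Delta\to\infty$, then $\Delta t\to\sqrt2\,\sigma$ and $1\ll N\ll r^2$. Take $c=0$. The difference of the $k$th means is
\[
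N^{k/2}\bigl(r^{1-k}-(r+\Delta)^{1-k}\bigr)/\sqrt k .
\]
This equals $\Delta t/\sqrt2$ for $k=2$, and is at most $k(\sqrt N/r)^{k-2}\Delta t$ in general. Hence $\sigma(uN)\to u\sigma$.

If $\Delta$ is constant, then $t\to t_0\in(0,1)$. Take $c=1/d$. The spectrum of rank $d$ has all $x_i=0$. The spectrum of rank $r$ has $r$ coordinates of size $O(1/r)$, which carry all its mass, and $\Delta$ coordinates tending to $-\sqrt{t_0}$. Both are flat for any fixed $\tau\in(\sqrt{t_0},1)$, and for $u$ near $1$,
\[
\sigma(uN)^2\to\Delta^2\sum_{k\ge2}\frac{(ut_0)^k}k=\Delta^2\bigl(-\ln(1-ut_0)-ut_0\bigr).
\]
In both cases Fact~\ref{fact:limit} completes the proof.
\end{proof}

\subsection{Spectral shapes}

\begin{proof}[Proof of Theorem~\ref{thm:shapes}]
Take $c=0$ and $n=u\,d^{2-2/k}$. If $\alpha$ represents $\nu$, then $\max_ix_i\le M\sqrt u\,d^{-1/k}\to0$, and
\[
\mu_l(\alpha)=\frac{u^{l/2}d^{1-l/k}}{\sqrt l}\Bigl(m_l(\nu)+O(lM^l/d)\Bigr).
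\]
The error terms sum over $l$ to $o(1)$, and so do the main terms with $l>k$. The main terms with $l<k$ agree for $\nu$ and $\nu'$. Thus $\sigma(n)\to u^{k/2}|m_k(\nu)-m_k(\nu')|/\sqrt k$, and Fact~\ref{fact:limit} gives the first statement.

For the second, the integer $k$ exists by compactness, because moments determine shapes. By minimality, some shape from one set agrees with some shape from the other in its first $k-1$ moments. The first statement, with $u$ small, then gives the lower bound.

The images of the two sets under $(m_1,\dots,m_k)$ are disjoint and compact, so they are at positive distance. By the last display, $Y_2,\dots,Y_k$ estimate these moments to any fixed accuracy, with high probability, once $u$ is a large enough constant. Theorem~\ref{thm:main}(a) now gives the upper bound.
\end{proof}

\end{document}
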